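# Receive Diversity Shortens the Pilots Needed by Weighted Block ℓ₁-Minimization: Guarantees Beyond the Block RIP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tseng, Wu and Lee proved that weighted block ℓ₁-minimization stably recovers a sparse massive MIMO channel under a block restricted isometry property (RIP). Their condition gains nothing from additional receive antennas. This paper gives two deterministic conditions that use the singular values of the row-normalized channel. The first contains their theorem and improves its error constant. The second tolerates outlying restricted eigenvalues and leads to a pilot-length law. Consider channels with $s$ active directions among $M$, all but $d$ of which form a fixed common support, and whose row-normalized matrix has stable rank at least $n/4$. Here $n$ is at most $s$ and at most the number of receive antennas. For complex Gaussian pilots and weights in a fixed interval $[w_0,1]$ with $w_0>0$, the pilot length necessary and sufficient for recovering all such channels simultaneously is, up to factors depending only on $w_0$,**

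$$s+\Big(\frac sn+\frac{d}{\ln(2+nd/s)}\Big)\ln\frac{eM}{s}.$$

**In the same setting, every guarantee that ignores the channel gains requires order $s\ln(eM/s)$. The weights may depend on the data, and the noise amplification is $O(n^{3/4})$, independently of $M$ and $s$.**

***Index Terms*—Block sparse, channel estimation, compressive sensing, massive MIMO, restricted isometry property, stable rank.**

## I. INTRODUCTION

### A. Background

In frequency division duplexing massive MIMO, the length of the downlink pilot determines both the training cost and the feedback cost. Rao and Lau [2] proposed that users return their received pilots to the base station, which then estimates the channel state information (CSI) by exploiting angular sparsity. For this protocol, Tseng, Wu and Lee [1] introduced a two-stage weighted block ℓ₁ scheme. Their main guarantee [1, Thm. 4.3] extends the analysis of Friedlander et al. [3] to blocks and general weights.

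Better RIP conditions are known. Cai and Zhang [4] found the sharp unweighted high-order bound, and Chen and Li [5] extended it to blocks. Nonuniform weights were treated by Needell, Saab and Woolf [6] and, for blocks, by Chen and Ge [7]. Ge, Chen and Ng [8] treated low orders. These conditions all cover the channel whose receive antennas see identical gains, so none of them can benefit from several antennas. Assuming that the channel has large rank does not help either [9].

Multichannel gains have been proved in other senses. Eldar and Rauhut [10] analyzed random coefficients. In the work closest to ours, Obozinski, Wainwright and Jordan [11] showed that the group Lasso with a standard Gaussian design identifies the support at about $2\psi\ln(M-s)$ measurements. Here $\psi$ is the squared spectral norm of the row-normalized signal, a parameter that we borrow. Both results concern unweighted programs and one signal that is independent of the sensing matrix. Ayaz, Dirksen and Rauhut [12] obtained a uniform gain when the decoder knows a subspace containing each block.

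### B. Paper Contribution

We keep the program of [1] and prove guarantees that improve with receive diversity. They hold simultaneously over gains, individual supports and weights. This matters because one pilot serves all users and because the second-stage weights depend on that pilot.

1. Theorem 3.1 gives a spectral recovery condition for arbitrary pilots and nonnegative weights. It implies [1, Thm. 4.3] with a better constant.
2. Theorem 3.4 replaces the RIP by a budget for outlying eigenvalues. Its proof assigns a different sparsity order to each singular direction of the error.
3. Theorem 4.1 verifies this budget for short complex Gaussian pilots, for any prescribed family of supports.
4. Theorem 4.2 proves a matching converse for the common-support model when the weights are bounded away from zero. With a fixed support, diversity $n$ divides the term $s\ln(eM/s)$ by $n$. With an arbitrary support, it divides that term by $\ln(2+n)$ only.

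Section II describes the model. Section III states the deterministic guarantees, Section IV treats the pilot length, and Section V concludes. Proofs are collected in the Appendix.

## II. SYSTEM MODEL AND BASIC ASSUMPTIONS

### A. Channel Model

A base station with $M$ antennas sends $T$ pilot symbols to users with $N$ antennas each. In the angular domain, the feedback of one user is

$$Y=XH+Z,\qquad X\in\mathbb C^{T\times M},\quad H\in\mathbb C^{M\times N}.\tag{2.1}$$

Stacking the rows $H(j)$ gives the block model of [1], with sensing matrix $X\otimes I_N$. Its block RIP constants equal the RIP constants $\delta_k$ of $X$ [1, Thm. 4.2].

*Assumption I:* The set $S$ of nonzero rows of $H$ has size $s\ge1$.

*Assumption II:* $\|Z\|_F\le\varepsilon$.

A set subscript selects columns of $X$ and rows of other matrices. We write $\|\cdot\|$ for the spectral norm, $\sigma_j$ for the $j$-th largest singular value (zero beyond the rank), and $\dagger$ for the pseudoinverse. Throughout, $L=\ln(eM/s)$.

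### B. Recovery Program

Given weights $w_j\ge0$, let $\widehat H$ be any solution of

$$\text{(P)}\qquad \min_G\ \sum_{j=1}^M w_j\|G(j)\|_2\quad\text{s.t.}\quad\|XG-Y\|_F\le\varepsilon .$$

Both stages of [1] have this form. Set

$$W_1^2=\sum_{j\in S}w_j^2,\qquad W_2^2=\sum_{j\notin S}(1-w_j)_+^2 .$$

For the weights used in [1], these are the quantities defined there.

Let $\operatorname{sgn}H$ be $H$ with its nonzero rows normalized, and put $B=\operatorname{diag}(w)\operatorname{sgn}H$. Write $\beta_j=\sigma_j(B)$ and $\beta=\beta_1$. Then

$$\sum_j\beta_j^2=W_1^2,\qquad \frac{W_1^2}{\min(N,s)}\le\beta^2\le W_1^2 .\tag{2.2}$$

A rank-one channel has $\beta=W_1$. Receive diversity makes $\beta$ smaller.

## III. DETERMINISTIC PERFORMANCE GUARANTEES

Let $r>s$ be an integer with $s+r\le M$, and put $g=(W_1+W_2)/\sqrt r$. In this notation, [1, Thm. 4.3] states that

$$g^2(1+\delta_r)<1-\delta_{s+r}\tag{3.1}$$

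implies $\|\widehat H-H\|_F\le C_0\varepsilon$, where

$$C_0=\frac{2(1+g)}{\sqrt{1-\delta_{s+r}}-g\sqrt{1+\delta_r}} .$$

### A. A Spectral Condition of a Single Order

Fix an integer $1\le r\le M-s$. Let $U\supseteq S$ and $V$ range over disjoint sets with $|U|+|V|\le s+r$, and define

$$\lambda=\min_U\lambda_{\min}(X_U^*X_U),\qquad \kappa_j=\max_{U,V}\sigma_j(X_U^\dagger X_V).$$

Let $\Omega^2$ be the sum of the $r$ smallest numbers $w_j^2$ with $j\notin S$.

**Theorem 3.1:** If $\lambda>0$ and $W_*:=(\sum_j\beta_j^2\kappa_j^2)^{1/2}<\Omega$, then

$$\|\widehat H-H\|_F\le\frac2{\sqrt\lambda}\Big(1+\frac{W_1\sqrt{1+\kappa_1^2}}{\Omega-W_*}\Big)\varepsilon .\tag{3.2}$$

*Proof:* See Appendix A. ∎

**Corollary 3.2:** Condition (3.1) implies the hypotheses of Theorem 3.1, and the constant in (3.2) is then at most $C_0/(1+g)$. For unit weights, the hypotheses also follow from $\delta_{s+r}<\sqrt{r/(s+r)}$, the condition of [4], [5].

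*Proof:* See Appendix B. ∎

An RIP argument bounds all the $\kappa_j$ by one number. In Theorem 3.1, the worst value $\kappa_1$ multiplies only $\beta$, rather than all of $W_1$.

### B. A Condition That Tolerates Outlying Eigenvalues

**Definition 3.3:** For $A\ge1$, the *spectral excess* of a column set $J$ is

$$\Psi_A(J)=\sum_i\Big[(\lambda_i-A)_++\Big(\ln\frac1{A\lambda_i}\Big)_+\Big],$$

where the $\lambda_i$ are the eigenvalues of $X_J^*X_J$. It is infinite if an eigenvalue vanishes.

**Theorem 3.4:** Let $r\ge1$ be an integer, and let $A\ge1$, $u\ge0$ and $v\ge1/r$. Suppose that

$$\Psi_A(S\cup Q)\le u+v|Q|\quad\text{for all }Q\subseteq S^c\text{ with }|Q|\le r,\tag{3.3}$$

and that

$$\frac{W_1}{\sqrt r}+e^u\sqrt v\,(\beta+W_2)\le\frac1{24A}.\tag{3.4}$$

Then

$$\|\widehat H-H\|_F\le8\sqrt A\,e^u\big(1+18AW_1\sqrt v\big)\varepsilon .\tag{3.5}$$

*Proof:* See Appendix C. ∎

*Remark:* The RIP of order $s+r$ gives (3.3) with $A=1/(1-\delta_{s+r})$, $u=0$ and $v=1/r$. Larger values of $u$ and $v$ allow badly conditioned submatrices. In (3.4), their cost falls on $\beta+W_2$ and not on $W_1$.

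## IV. PILOT LENGTH

We call $X$ *Gaussian* if its entries are independent $\mathcal{CN}(0,1/T)$ variables.

### A. Sufficient Length for General Weights

**Theorem 4.1:** There is an absolute constant $C$ with the following property. Let $X$ be Gaussian with $T\ge8s$. Let $d\ge0$, and fix a family $\mathcal F$ of at most $e^{s+dL}$ supports of size $s$. With probability at least $1-e^{-T}$, the following holds simultaneously for all channels with support in $\mathcal F$, all nonnegative weights, and all noise obeying Assumption II. If $b>0$, $b\ge(\beta+W_2)^2$ and

$$T\ge C\Big(W_1^2+bL+\frac{dL}{\ln(2+d/b)}\Big),\tag{4.1}$$

then

$$\|\widehat H-H\|_F\le Ce^{8dL/T}\big(1+W_1\sqrt{L/T}\big)\varepsilon .\tag{4.2}$$

*Proof:* See Appendix D. ∎

The decoder does not need to know $\mathcal F$.

### B. The Optimal Order in the Common-Support Model

As in [1], [2], let the users share a common support. Fix an integer $0\le d\le s$, a set $S_c$ of size $s-d$, and an integer $1\le n\le\min(N,s)$. Define

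$$\mathcal H=\{H:\ |S|=s,\ S\supseteq S_c,\ \|\operatorname{sgn}H\|^2\le4s/n\},$$

$$T_*=s+\frac{sL}n+\frac{dL}{\ln(2+nd/s)} .$$

The norm constraint says that the stable rank of $\operatorname{sgn}H$ is at least $n/4$.

Fix $w_0\in(0,1]$. A *weighting rule* selects $w\in[w_0,1]^M$ and may depend on $X$, on $Y$, and even on $H$. Examples are unit weights and the three-level rule of [1] with smallest weight at least $w_0$.

**Theorem 4.2:** There are constants $C,c,c'>0$, depending only on $w_0$, such that the following statements hold.

1. If $X$ is Gaussian and $T\ge CT_*$, then with probability at least $1-e^{-T}$, every weighting rule and every $H\in\mathcal H$ satisfy
$$\|\widehat H-H\|_F\le Ce^{8dL/T}\big(1+\sqrt{sL/T}\big)\varepsilon\le 3Cn^{3/4}\varepsilon .$$
2. If $X$ is Gaussian and $T\le cT_*$, then with probability at least $1-2e^{-c'T}$, every weighting rule fails to recover some $H\in\mathcal H$ at $\varepsilon=0$.
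3. Let $d\ge2$ and let $X$ be arbitrary. If some weighting rule recovers all of $\mathcal H$ at $\varepsilon=0$, then
$$T\ge c\Big(s+\frac{dL}{\ln(2+nd/s)}\Big).$$
4. Let $d\ge2$ and let the columns of $X$ have norm at most one. If any decoder has error at most $\Gamma\varepsilon$ on $\mathcal H$, for all $\varepsilon>0$ and all admissible noise, then $1+2\Gamma\ge e^{d(L-2)/(12T)}$.

*Proof:* See Appendix E. ∎

### C. Discussions

1. A condition on $(X,S,w)$ alone certifies every channel supported on $S$. The conditions in [1], [3]–[8] are of this kind. Part 2 with $n=1$ and $d=0$ shows that, for Gaussian pilots and weights in $[w_0,1]$, any such guarantee for (P) requires $T\gtrsim sL$. Improving an RIP threshold therefore cannot yield part 1. For example, order $s$ pilots suffice when $n\ge L$ and $d\le s/L$.
2. Under independent Rayleigh fading, the nonzero rows of $\operatorname{sgn}H$ are independent and uniform on the sphere. The norm bound for independent sub-Gaussian rows [13, Thm. 5.39] gives $\|\operatorname{sgn}H\|\le C(1+\sqrt{s/N})$ with probability at least $1-2e^{-s}$. Such channels thus have $n$ of order $\min(N,s)$.
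3. For $d=s\ge2$, parts 1 and 3 show that no pilot design improves the order $s+sL/\ln(2+n)$ for these weighting rules. Part 4 shows that, for bounded columns and large $L$, an exponential dependence on $dL/T$ is unavoidable for any decoder. We do not claim that the factor $1+\sqrt{sL/T}$ is optimal. Both factors are bounded once $T\gtrsim sL$.
4. The constants in this section are large and have not been optimized. The results describe scaling and do not predict numerical pilot lengths for small arrays.

## V. CONCLUSIONS

The block RIP treats every channel as if it had rank one. Keeping track of the singular values of the row-normalized channel strengthens the guarantee of [1] and gives uniform stable recovery at pilot lengths that no RIP condition can certify. For Gaussian pilots and weights bounded away from zero, the resulting length has the optimal order for every diversity level and every size of the common support. Sharp leading constants and discrete pilot alphabets are not treated here.

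## APPENDIX

Put $E=\widehat H-H$ and $\eta=\|XE\|_F\le2\varepsilon$. For $l\notin S$, put $\xi_l=\|E(l)\|_2$. For $j\in S$, convexity gives

$$w_j\|H(j)+E(j)\|_2\ge w_j\|H(j)\|_2+\operatorname{Re}\langle B(j),E(j)\rangle .$$

Since $H$ is feasible and $\widehat H$ is optimal, it follows that

$$m_w:=\sum_{l\notin S}w_l\xi_l\le|\langle B,E\rangle| .\tag{0}$$

### A. Proof of Theorem 3.1

We show that every matrix $E$ satisfies

$$|\langle B,E\rangle|\le\frac{W_1\eta}{\sqrt\lambda}+\frac{W_*m_w}\Omega,\qquad \|E\|_F\le\frac\eta{\sqrt\lambda}+\frac{\sqrt{1+\kappa_1^2}\,m_w}\Omega .\tag{A.1}$$

By continuity, we may assume that $w_l,\xi_l>0$ for all $l\notin S$. We use a weighted form of the sparse convex decomposition of Cai and Zhang [4].

Choose $t>0$ so that the numbers $p_l=\min\{1,\xi_l/(tw_l)\}$, $l\notin S$, sum to $r$. Let $U=S\cup\{l:p_l=1\}$. The remaining $p_l$ sum to the integer $s+r-|U|$. A vector in a unit cube with an integer coordinate sum is a convex combination of zero-one vectors with that sum. Hence there is a random set $V\subseteq U^c$ of size $s+r-|U|$ with $\Pr(l\in V)=p_l$.

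Let $R$ have rows $E(l)/p_l$ on $V$ and zero rows elsewhere. Then $\mathbb ER$ agrees with $E$ on $U^c$, and

$$\mathbb E\|R\|_F^2=t\sum_{l\notin U}w_l\xi_l\le tm_w,\qquad m_w\ge t\sum_{l\notin S}p_lw_l^2\ge t\Omega^2 .$$

Thus $\mathbb E\|R\|_F\le m_w/\Omega$. Since $X_U$ is injective,

$$E_U=X_U^\dagger XE-\mathbb E\big[X_U^\dagger X_VR_V\big].\tag{A.2}$$

Von Neumann's trace inequality gives $\|(X_U^\dagger X_V)^*B_U\|_F\le W_*$. Pairing (A.2) with $B_U$ therefore proves the first bound in (A.1). The matrix equal to $-X_U^\dagger X_VR_V$ on $U$ and to $R$ elsewhere has Frobenius norm at most $\sqrt{1+\kappa_1^2}\|R\|_F$. This proves the second bound.

By (0) and the first bound, $m_w/\Omega\le W_1\eta/(\sqrt\lambda(\Omega-W_*))$. Substitution into the second bound gives (3.2). ∎

### B. Proof of Corollary 3.2

Write $\delta=\delta_{s+r}$, so that $\lambda\ge1-\delta$. Take a unit vector $z$ supported on $V$, and let $y=X_U^\dagger Xz$, regarded as a vector supported on $U$. Then $\langle Xy,X(z-y)\rangle=0$, so the RIP gives

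$$\|y\|_2^2=|\langle y,z-y\rangle|\le\delta\|y\|_2\sqrt{1+\|y\|_2^2}.$$

Hence $\kappa_1\le\delta/\sqrt{1-\delta^2}$ and $W_*\le\delta W_1/\sqrt{1-\delta^2}$. For unit weights, $W_1^2=s$ and $\Omega^2=r$, which proves the second assertion.

Under (3.1), we have $g<\sqrt{1-\delta}\le1$. The triangle inequality gives $\Omega\ge\sqrt r-W_2>0$, and so $g\Omega\ge W_1+W_2-gW_2\ge W_1$. It follows that $W_*<\Omega$. The constant in (3.2) is at most

$$\frac2{\sqrt{1-\delta}}\Big(1+\frac g{\sqrt{1-\delta^2}-\delta g}\Big)\le\frac2{\sqrt{1-\delta}-g}\le\frac{C_0}{1+g}.\qquad∎$$

### C. Proof of Theorem 3.4

Label the indices outside $S$ as $1,\dots,M-s$ so that $\xi_1\ge\xi_2\ge\cdots$. Let $x_l$ be the corresponding columns of $X$, and let $m=\sum_l\xi_l$.

Any set $Q\subseteq S^c$ of size $q$ splits into $\lceil q/r\rceil$ pieces of size at most $r$. Applying (3.3) to each piece gives

$$X_QX_Q^*\preceq\lceil q/r\rceil AI+R_Q,\qquad R_Q\succeq0,\quad\operatorname{tr}R_Q\le\lceil q/r\rceil u+vq .\tag{C.1}$$

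*Step 1: One order for each singular direction.* For $1\le j\le\lceil\min(N,s)/3\rceil$, define

$$q_j=\min\{\lfloor j/v\rfloor,r\},\qquad S_j=S\cup\{l\notin S:l\le q_j\},\qquad P_j=X_{S_j}E_{S_j}.$$

Let $\mu_j$ be the $j$-th smallest eigenvalue of $X_{S_j}^*X_{S_j}$. By (3.3), $j\ln(1/(A\mu_j))\le u+j$, and so

$$\mu_j^{-1}\le Ae^{1+u/j}.\tag{C.2}$$

Let $\Pi$ project onto the $j-1$ lowest eigenvectors of that matrix. Then

$$E_{S_j}=\Pi E_{S_j}+(I-\Pi)X_{S_j}^\dagger P_j .$$

The first term has rank at most $j-1$, and $\|(I-\Pi)X_{S_j}^\dagger\|=\mu_j^{-1/2}$. Hence

$$\sigma_{3j-2}(E_S)\le\sigma_{3j-2}(E_{S_j})\le\mu_j^{-1/2}\sigma_{2j-1}(P_j).\tag{C.3}$$

We now choose orthonormal vectors $y_j\in\mathbb C^T$ and orthonormal vectors $z_j\in\mathbb C^N$ successively. Compressing $P_j$ to the orthogonal complements of the earlier choices changes it by a matrix of rank at most $2j-2$. We can therefore arrange that

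$$y_j^*P_jz_j\ge\sigma_{2j-1}(P_j).$$

Set $\gamma_j=\beta_je^{u/(2j)}$. This sequence is nonincreasing, with $\gamma_1^2=e^u\beta^2$. Separating the indices $j<u$ from the rest gives

$$\|\gamma\|_2^2\le eW_1^2+u\gamma_1^2 .\tag{C.4}$$

Apply von Neumann's inequality and group its terms in threes. By (C.2) and (C.3),

$$|\langle B,E\rangle|\le3\sum_j\beta_j\sigma_{3j-2}(E_S)\le3\sqrt{eA}\sum_j\gamma_j\,y_j^*P_jz_j .$$

Insert $P_j=XE-\sum_{l>q_j}x_lE(l)$. The Cauchy–Schwarz inequality and the orthonormality of the $z_j$ give

$$|\langle B,E\rangle|\le3\sqrt{eA}\Big(\|\gamma\|_2\,\eta+\sum_lf_l\xi_l\Big),\qquad f_l^2=\sum_{j:\,q_j<l}\gamma_j^2|y_j^*x_l|^2 .\tag{C.5}$$

*Step 2: Partial sums of $f_l^2$.* Let $J_q=\{j:q_j<q\}$. These sets increase with $q$. By (C.1) and the orthonormality of the $y_j$,

$$\sum_{l\le q}f_l^2\le\lceil q/r\rceil\Big(A\sum_{j\in J_q}\gamma_j^2+u\gamma_1^2\Big)+vq\gamma_1^2 .$$

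There are three cases.

- If $J_q$ is empty, the left side is zero.
- If $q\le r$ and $J_q$ is nonempty, each $j\in J_q$ satisfies $j<vq$. Thus $1\le|J_q|\le vq$, and the right side is at most $(A+u+1)\gamma_1^2vq$.
- If $q>r$, then $\lceil q/r\rceil\le2q/r\le2vq$, and the right side is at most $2qA\|\gamma\|_2^2/r+(2u+1)\gamma_1^2vq$.

In every case $\sum_{l\le q}f_l^2\le qF^2$, where

$$F^2:=\frac{2A\|\gamma\|_2^2}r+(A+2u+1)\gamma_1^2v\le\frac{2eAW_1^2}r+4Ae^{2u}\beta^2v .$$

The last inequality uses (C.4), $1/r\le v$ and $1+u\le e^u$.

It follows that $\sum_{l\le q}f_l\le qF$ for every $q$. Since $\xi_l$ is nonincreasing, summation by parts gives $\sum_lf_l\xi_l\le Fm$. Thus (C.5) yields

$$|\langle B,E\rangle|\le\sqrt A\,(9W_1+5e^u\beta)\eta+A\Big(\frac{12W_1}{\sqrt r}+10e^u\beta\sqrt v\Big)m .\tag{C.6}$$

*Step 3: The Frobenius norm.* We use the block partition of [14]. Put $p=q_1+1$. Since $q_1=\lfloor1/v\rfloor$, we have $1/v<p\le2r$. Divide the rows $l\ge p$ into consecutive blocks of size $p$, the last possibly shorter. The $i$-th block has Frobenius norm at most

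$$\sqrt p\,\xi_{ip}\le p^{-1/2}\sum_{(i-1)p<l\le ip}\xi_l .$$

The block norms therefore sum to at most $m/\sqrt p\le m\sqrt v$.

By (C.1), the columns of $X$ in any block have squared spectral norm at most $2(A+u)+vp$. Hence

$$\|XE-P_1\|_F\le m\sqrt{(2A+2u+1)v}\le m\sqrt{3Ae^uv}.$$

Using (C.2) with $j=1$, we obtain

$$\|E\|_F\le\mu_1^{-1/2}\|P_1\|_F+m\sqrt v\le2\sqrt A\,e^u\eta+4Ae^u\sqrt v\,m .\tag{C.7}$$

*Step 4: Conclusion.* From (0), we have $m\le|\langle B,E\rangle|+W_2\|E\|_F$. Insert (C.6) and (C.7). By (3.4), the coefficient of $m$ on the right is at most $1/2$. Thus

$$m\le2\sqrt A\,\big(9W_1+5e^u(\beta+W_2)\big)\eta .$$

Substituting this into (C.7) and using (3.4) again gives

$$\|E\|_F\le\sqrt A\,e^u\big(2+\tfrac53+72AW_1\sqrt v\big)\eta,$$

which implies (3.5). ∎

### D. Proof of Theorem 4.1

**Lemma D.1:** If $X$ is Gaussian, $T\ge8$, and $J$ is a fixed set of size $1\le k\le T/4$, then

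$$\mathbb E\exp\big(T\Psi_{64}(J)/8\big)\le e .$$

*Proof:* Let $G=X_J^*X_J$. The eigenvalues of a complex Wishart matrix form a determinantal process [15, Ch. 5]. That is, their correlation functions are $\det[\mathcal K(t_i,t_j)]$ for a positive semidefinite kernel $\mathcal K$. For $f\ge0$, expanding the product and applying Hadamard's inequality gives

$$\mathbb E\prod_i(1+f(\lambda_i))\le\sum_{j\ge0}\frac1{j!}\Big(\int f(t)\mathcal K(t,t)\,dt\Big)^j=\exp\Big(\mathbb E\sum_if(\lambda_i)\Big).$$

Put $p=T/8\ge1$, and define $f$ by

$$1+f(t)=\exp\big(p(t-64)_++p(\ln(1/(64t)))_+\big).$$

Then $f(t)\le e^{p(t-64)}+(64t)^{-p}$, and it suffices to prove that

$$k\big(\mathbb Ee^{p(\lambda_{\max}-64)}+\mathbb E(64\lambda_{\min})^{-p}\big)\le1 .\tag{D.1}$$

Let $\chi_a$ denote a Gamma variable with shape $a$ and unit scale. The unit sphere of $\mathbb C^k$ has a $1/2$-net with at most $5^{2k}$ points. Over this net, $\lambda_{\max}\le4\max_z\|X_Jz\|_2^2$, and each $T\|X_Jz\|_2^2$ is distributed as $\chi_T$. Hence

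$$\mathbb Ee^{p(\lambda_{\max}-64)}\le5^{2k}2^Te^{-8T}\le2^{-T/4}.$$

Next take $z\sim\mathcal{CN}(0,I_k)$ independent of $G$. Keeping only the lowest eigenvector of $G$ gives

$$\mathbb E(z^*G^{-1}z)^p\ge\Gamma(1+p)\,\mathbb E\lambda_{\min}^{-p}.$$

By unitary invariance, $\|z\|_2^2/(z^*G^{-1}z)$ is independent of $z$. It is distributed as the squared distance from one column of $X_J$ to the span of the others, namely as $\chi_a/T$ with $a=T-k+1$.

The inequality $t^p\le\Gamma(1+p)e^t$, applied at $t=\|z\|_2^2/2$, gives $\mathbb E\|z\|_2^{2p}\le\Gamma(1+p)2^{p+k}$. Jensen's inequality gives

$$\mathbb E\chi_a^{-p}=\frac1{\mathbb E\chi_{a-p}^p}\le(a-p)^{-p}\le(2/T)^p .$$

Therefore $\mathbb E\lambda_{\min}^{-p}\le2^{2p+k}\le2^{T/2}$, and so $\mathbb E(64\lambda_{\min})^{-p}\le2^{-T/4}$. The left side of (D.1) is at most $(T/2)2^{-T/4}\le1$. ∎

*[Proof of Theorem 4.1]:* Let $r=\lfloor T/8\rfloor\ge T/16$. For $1\le q\le M$,

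$$\ln\binom Mq\le qL+q\ln(s/q)\le qL+s .\tag{D.2}$$

For each $0\le q\le r$, there are thus at most $e^{2s+(d+q)L}$ pairs $(S,Q)$ with $S\in\mathcal F$ and $|Q|=q$. By Lemma D.1, Markov's inequality and a union bound, all these pairs satisfy

$$\Psi_{64}(S\cup Q)\le16+8(d+q)L/T,$$

except with probability at most $(r+1)e^{1+2s-2T}\le e^{-T}$. On this event, (3.3) holds for every $S\in\mathcal F$ with

$$A=64,\qquad u=16+8dL/T,\qquad v=16L/T\ge1/r .$$

It remains to check (3.4). Put $x=d/b$ and take $C\ge32$. From (4.1) and $\ln(2+x)\le\sqrt{2+x}$,

$$e^{16dL/T}\le\sqrt{2+x},\qquad\frac T{bL}\ge C\Big(1+\frac x{\ln(2+x)}\Big)\ge\frac C2\sqrt{2+x}.$$

Hence $e^{2u}vb\le32e^{32}/C$. Also $W_1^2/r\le16/C$. For a large absolute constant $C$, condition (3.4) holds, and (3.5) gives (4.2). ∎

### E. Proof of Theorem 4.2

*Part 1.* By (D.2), at most $e^{s+dL}$ supports of size $s$ contain $S_c$. Dividing all weights by $w_0$ does not change the solutions of (P). After this rescaling,

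$$W_2=0,\qquad W_1^2\le s/w_0^2,\qquad\beta^2\le b:=4s/(nw_0^2).$$

The ratio of $\ln(2+nd/s)$ to $\ln(2+d/b)$ is bounded in terms of $w_0$. Theorem 4.1 therefore gives the first inequality. For $C\ge32$, we have $e^{8dL/T}\le(2+n)^{1/4}$ and $sL/T\le n$, which give the second.

*A necessary condition.* Suppose that some weighting rule recovers all of $\mathcal H$ at $\varepsilon=0$. We claim that

$$w_0\sum_{l\in S}a_l|h_l|\le\|h_{S^c}\|_1\tag{E.1}$$

whenever $h\in\ker X$, $S\supseteq S_c$, $|S|=s$, $a\in[0,1]^S$ and $\|a\|_2^2\le s/n$.

Choose $|\zeta_l|=1$ with $\bar\zeta_lh_l=-|h_l|$. Let $\mathbf e_i$ denote the coordinate rows of $\mathbb C^N$. For $n\ge2$, assign labels $i(l)\in\{2,\dots,n\}$ to the elements of $S$ as evenly as possible, and set

$$H(l)=\zeta_l\Big(a_l\mathbf e_1+\sqrt{1-a_l^2}\,\mathbf e_{i(l)}\Big),\qquad l\in S.$$

These rows have unit norm, and $\|H\|^2\le\|a\|_2^2+\lceil s/(n-1)\rceil\le4s/n$. Thus $H\in\mathcal H$.

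For the weights selected at $H$, the right derivative of the objective along the feasible direction $h\mathbf e_1$ is

$$-\sum_{l\in S}w_la_l|h_l|+\sum_{l\notin S}w_l|h_l|.$$

It must be nonnegative, which proves (E.1). For $n=1$, use $H(l)=\zeta_l\mathbf e_1$. This gives (E.1) with all $a_l=1$, and hence for all admissible $a$.

By (E.1), no nonzero kernel vector is supported on $S$. In particular, $T\ge s$.

*Part 3.* Since $T\ge s\ge d$, we may assume that $L\ge2$. We adapt the packing argument of Foucart, Pajor, Rauhut and Ullrich [16]. It uses the following fact [17, Lemma 10.12]. A set of size $M'>p$ has at least $(M'/(4p))^{p/2}$ subsets of size $p$ whose pairwise intersections have size less than $p/2$.

Apply this to the complement $I$ of $S_c$, with $p=\lfloor d/2\rfloor\ge d/3$. Since $|I|/d\ge M/s$, we obtain a family $\mathcal P$ with

$$\ln|\mathcal P|\ge d(L-2)/6 .\tag{E.2}$$

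The space $\mathcal N=\{h_I:h\in\ker X\}$ has codimension at most $T$ in $\mathbb C^I$. Put $K=w_0^{-1}\max\{1,\sqrt{nd/s}\}$. For $D\subseteq I$ of size $d$, apply (E.1) with $S=S_c\cup D$ and $a=(w_0K)^{-1}\mathbf 1_D$. This gives

$$\|z_D\|_1\le K\|z_{I\setminus D}\|_1\qquad(z\in\mathcal N).$$

Consequently, if $x$ is supported on $D$ and $z\in\mathcal N$, then

$$\|x-z\|_1\ge\|x-z_D\|_1+\|z_D\|_1/K\ge\|x\|_1/K .$$

Consider the quotient ℓ₁ norm on $\mathbb C^I/\mathcal N$. In this norm, the indicators of the sets in $\mathcal P$ have size at most $p$ and mutual distances greater than $p/K$. A volume comparison in real dimension at most $2T$ yields $|\mathcal P|\le(1+2K)^{2T}$. By (E.2),

$$T\ge\frac{d(L-2)}{12\ln(1+2K)} .$$

Together with $T\ge s\ge d$, this proves part 3.

*Part 2.* We use the Gaussian ℓ₁-quotient property [18], [17, Ch. 11]. There are absolute constants $C_1\ge2$ and $c_1>0$ for which the following holds. Let a $k\times M'$ matrix have independent $N(0,1/k)$ entries, with $M'\ge C_1k$. With probability at least $1-e^{-c_1k}$, every $y\in\mathbb R^k$ has a preimage of ℓ₁ norm at most

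$$C_1\sqrt{k/\ln(eM'/k)}\,\|y\|_2 .$$

We show that, outside an event of probability at most $2e^{-c'T}$, condition (E.1) forces $T\gtrsim sL/n$. Here $\gtrsim$ hides constants depending only on $w_0$. Recall that (E.1) gives $T\ge s$.

If $M-s<2C_1T$, then $T\gtrsim M\ge sL$, and there is nothing more to prove.

Otherwise, fix one admissible $S$. Apply the quotient property to the real matrix obtained by stacking $\operatorname{Re}X_{S^c}$ and $\operatorname{Im}X_{S^c}$, with $k=2T$. Also $\|X\mathbf 1_S\|_2^2\le4s$, except with probability at most $2^Te^{-2T}\le e^{-T}$. On these two events there is a vector $h\in\ker X$ with $h_S=\mathbf 1$ and

$$\|h_{S^c}\|_1\le2C_1\sqrt{\frac{2Ts}{\ln(e(M-s)/(2T))}} .$$

Apply (E.1) with $a_l=n^{-1/2}$. Since $M-s\ge M/2$ in this case, we obtain

$$T\gtrsim\frac sn\ln\frac{eM}{4T}=\frac sn\Big(L-\ln\frac{4T}s\Big)\ge\frac{sL}n-4T .$$

Thus $T\gtrsim sL/n$.

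For $d\le1$, the last term of $T_*$ is at most $2sL/n$. For $d\ge2$, it is controlled by part 3. Hence recovery forces $T\gtrsim T_*$. The exceptional event does not depend on the weighting rule, so part 2 follows.

*Part 4.* We may again assume that $L\ge2$. Let $S$ be any admissible support. Take a channel whose rows on $S$ are distributed evenly among $\mathbf e_1,\dots,\mathbf e_n$. Its squared norm is $\lceil s/n\rceil<4s/n$, so $H+th\mathbf e_1\in\mathcal H$ for every $h$ supported on $S$ and all small $t>0$.

The midpoint of the two noiseless observations is consistent with both channels for any $\varepsilon>t\|Xh\|_2/2$. The decoder's guarantee therefore implies $\|h\|_2\le\Gamma\|Xh\|_2$.

By averaging over signs, each set in $\mathcal P$ supports a sign vector $x$ with $\|Xx\|_2\le\sqrt p$. The difference of two such vectors is supported on at most $d$ indices of $I$ and has norm greater than $\sqrt p$. Their images under $X$ are thus more than $\sqrt p/\Gamma$ apart. A volume comparison gives $|\mathcal P|\le(1+2\Gamma)^{2T}$, and (E.2) completes the proof. ∎

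## REFERENCES

[1] C.-C. Tseng, J.-Y. Wu, and T.-S. Lee, "Enhanced compressive downlink CSI recovery for FDD massive MIMO systems using weighted block ℓ₁-minimization," *IEEE Trans. Commun.*, vol. 64, no. 3, 2016.

[2] X. Rao and V. K. N. Lau, "Distributed compressive CSIT estimation and feedback for FDD multi-user massive MIMO systems," arXiv:1405.2786.

[3] M. P. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[4] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[5] W. Chen and Y. Li, "The high order block RIP condition for signal recovery," arXiv:1610.06294.

[6] D. Needell, R. Saab, and T. Woolf, "Weighted ℓ₁-minimization for sparse recovery under arbitrary prior information," arXiv:1606.01295.

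[7] W. Chen and H. Ge, "Recovery of signals by a weighted ℓ₂/ℓ₁ minimization under arbitrary prior support information," arXiv:1706.09615.

[8] H. Ge, W. Chen, and M. K. Ng, "On recovery of sparse signals with prior support information via weighted ℓₚ-minimization," *IEEE Trans. Inf. Theory*, 2021.

[9] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," arXiv:1004.4529.

[10] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," arXiv:0904.0494.

[11] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, no. 1, 2011.

[12] U. Ayaz, S. Dirksen, and H. Rauhut, "Uniform recovery of fusion frame structured sparse signals," arXiv:1407.7680.

[13] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

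[14] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Commun. Pure Appl. Math.*, vol. 59, 2006.

[15] P. J. Forrester, *Log-Gases and Random Matrices*. Princeton Univ. Press, 2010.

[16] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of ℓₚ-balls for 0 < p ≤ 1," *J. Complexity*, vol. 26, 2010.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[18] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.
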